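# Locally Tuning-Free Bilevel Optimization: A New Algorithm and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning-free bilevel methods have been compared with methods tuned to constants that hold on the whole space. Such constants often fail to exist, because the outer variable controls the conditioning of the inner problem. We ask whether a tuning-free method can match one that is retuned to the local constants at every iterate.

The answer is yes if the method has exact gradients and random bits, and the outer loss is convex in the inner variable or has a known lower curvature bound. Our algorithm, C-TFBO, needs no global smoothness or strong convexity constant. It decreases the hyper-objective monotonically, stops by itself, and matches the locally tuned cost up to logarithmic factors.

The answer is no if any of these three conditions is removed, already with one hyperparameter. On a class where $\mathrm{polylog}(1/\epsilon)$ queries suffice with local tuning, deterministic tuning-free methods have complexity $\widetilde\Theta(1/\epsilon)$. With noisy gradients, $\widetilde O(\epsilon^{-2})$ queries suffice with local tuning, whereas the tuning-free complexity is $\widetilde\Theta(\epsilon^{-3})$. Ignorance of the problem parameters can therefore change the exponent of $\epsilon$.

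## 1 Introduction

We consider the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$

where $g(x,\cdot)$ is strongly convex for each $x$. A point is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$.

Yang, Ban, Huang, Ma and Ji [1] call a method tuning-free if, without the problem parameters, it nearly attains the guarantee of a method that knows them. Their algorithms D-TFBO and S-TFBO achieve the tuned iteration rate, up to logarithms, under uniform strong convexity and global Lipschitz bounds. (Their $\epsilon$ is our $\epsilon^2$.)

Uniformity is a substantial restriction. In the first experiment of [1], the inner regularizer is $\frac12\sum_k e^{x_k}y_k^2$, whose curvature takes every positive value as $x$ varies. A well-tuned method for such a problem chooses its stepsizes and inner accuracy from the constants *at the current iterate*. This raises the following question.

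*Can a tuning-free method match a locally tuned one?*

Our contributions are as follows.

- We propose C-TFBO, a randomized first-order method that matches the guarantee of locally tuned descent in every dimension (Theorem 1). The worst constants on the initial sublevel set enter only through logarithms, and constants away from that set do not enter at all. Under the assumptions of [1], it attains the tuned bound $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ of [5].
- We prove that local tuning cannot be matched without random bits, without exact gradients, or without a lower curvature bound on $f(x,\cdot)$ (Theorem 2). The first result is an exponential gap between deterministic and randomized methods on problems whose Lipschitz constants are all absolute.
- We show that the deterministic and noisy lower bounds are tight up to logarithms (Theorem 3).

For one hyperparameter, a unimodal $\Phi$, and an inner problem that is well conditioned from the starting point to just past the solution, the query complexities are as follows. Here $d_y$ is a sufficiently large polynomial in $1/\epsilon$.

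| Oracle and algorithm | Locally tuned | Tuning-free |
|---|---|---|
| Exact, randomized | $\mathrm{polylog}(1/\epsilon)$ | $\mathrm{polylog}(1/\epsilon)$ |
| Exact, deterministic | $\mathrm{polylog}(1/\epsilon)$ | $\widetilde\Theta(\epsilon^{-1})$ |
| Noisy, randomized | $\widetilde O(\epsilon^{-2})$ | $\widetilde\Theta(\epsilon^{-3})$ |

## 2 Related Work

**Bilevel Optimization.** Rates under global constants are known for implicit differentiation [2, 3] and for first-order methods [4]. Chen, Ji and Zhang [5] give an $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ upper bound and an $\Omega(\kappa^{5/2}\epsilon^{-2})$ lower bound. Chen, Xu and Zhang [6] prove hardness for merely convex inner problems. Those lower bounds also apply to tuned methods. Our hard instances are easy for locally tuned methods.

**Adaptive and Tuning-free Algorithms.** The price of unknown global parameters in single-level stochastic optimization is studied in [7, 8, 9]. In one dimension, with exact values and derivatives, single-level stationarity costs $\Theta(\log(1/\epsilon))$ queries with or without randomization [10]. An exponential advantage of randomization is known for nonsmooth problems [11]. We use the parameter-free strongly convex solver of Lan, Ouyang and Zhang [12].

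**Adaptive and Tuning-free Bilevel Algorithms.** Following [1], Shi et al. [13] give an adaptive first-order method under a uniform Polyak–Łojasiewicz condition. Gong, Hao and Liu [14] adapt to the noise level, using known inner constants. Closest to our algorithm is the inexact line search of Salehi et al. [15], whose error bounds use the inner strong convexity modulus. We are not aware of an earlier separation between tuned and tuning-free bilevel methods in the exponent of $\epsilon$.

**Borrowed Techniques.** Bounding a norm through a random projection is classical in numerical analysis [16, 17]. Random linear perturbations of convex objectives are used in [18] to find stationary points. Our hypergradient estimate follows Domke [19], our random budgets follow the idea of universal restarts [20], and our resisting oracle is due to Nemirovsky [21].

## 3 Algorithm

### 3.1 Standard Bilevel Optimization

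The implicit function theorem gives $\nabla\Phi(x)=G(x,y^*(x))$, where

$$
G=\nabla_xf-\nabla_x\nabla_yg\,[\nabla_y\nabla_yg]^{-1}\nabla_yf.\tag{2}
$$

An *exact query* at $(x,y,v)$ returns $f,g,\nabla f,\nabla g$, $\nabla_x\nabla_yg\,v$ and $\nabla_y\nabla_yg\,v$. Our lower bounds allow all of these. C-TFBO uses only values and gradients.

We use the following result of [12]. There is a deterministic method that is given neither $L$ nor $\mu$ and, for any $L$-smooth, $\mu$-strongly convex $h$, finds $z$ with $\|\nabla h(z)\|\le\tau$ from a starting point $z_0$ within

$$
O\Big(\sqrt{L/\mu}\,\log\big(2+(L/\mu)\|\nabla h(z_0)\|/\tau\big)\Big)\tag{3}
$$

evaluations. The routine $\mathrm{Solve}(x,q,\tau)$ runs this method on $g(x,\cdot)-\langle q,\cdot\rangle$, from a stored point $\bar y$ and with a budget of $n$ queries. It either returns $z$ with $\|\nabla_yg(x,z)-q\|\le\tau$ or reports failure.

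At precision $\lambda$, we estimate the hypergradient by

$$
\begin{aligned}
y&=\mathrm{Solve}(x,0,\lambda^2),\qquad z=\mathrm{Solve}(x,-\lambda\nabla_yf(x,y),\lambda^2),\\
p&=\nabla_xf(x,y)+\big(\nabla_xg(x,z)-\nabla_xg(x,y)\big)/\lambda.
\end{aligned}\tag{4}
$$

### 3.2 Existing Inner Stopping Rules

D-TFBO ends its inner loop when $\|\nabla_yg\|$ is small. This is adequate under uniform strong convexity. Without uniformity, a long outer step can reach a point where the residual is tiny and $y^*(x)$ is far away. The method may then see descent while $\Phi$ increases.

### 3.3 Certified Tuning-Free Bilevel Optimization: C-TFBO

Suppose $f(x,\cdot)+\frac\ell2\|\cdot\|^2$ is convex. Algorithm 1 measures how far the inner solution moves under two opposite random perturbations. It converts this movement into an interval for $\Phi(x)$.

> **Algorithm 1: Enclose$(x)$**, with parameters $\lambda,\theta\in(0,1)$
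>
> 1. Compute $y=\mathrm{Solve}(x,0,\lambda^2)$. Then draw a uniform unit vector $\xi\in\mathbb R^{d_y}$.
> 2. Compute $z_\pm=\mathrm{Solve}(x,\pm\lambda^2\xi,\theta\lambda^2)$ and $R=\max_\pm\|z_\pm-y\|/\theta$.
> 3. Return
> $$\Big[f(x,y)-R\|\nabla_yf(x,y)\|-\tfrac{\ell R^2}{2},\ \ \max_\pm f\big(x,y\pm\tfrac R\theta\xi\big)+\tfrac{\ell R^2}{2\theta^2}\Big].$$

Algorithm 2 draws its budget, step length and precision from fixed distributions. It acts only when the intervals justify doing so. Write $d=\max\{d_x,d_y\}$.

> **Algorithm 2: C-TFBO**
>
> **Input:** $x_0,y_0$, $\ell$, and $\epsilon,\rho,\delta\in(0,1)$. Set $x=x_0$ and $\bar y=y_0$.
>
> For $t=1,2,\dots$, perform the steps below. If a call to Solve fails, go to the next $t$.
>
> 1. Draw independent integers $i\ge1$, $j\in\mathbb Z$, $k\ge1$ with probabilities proportional to $2^{-i}i^{-2}$, $(1+j^2)^{-1}$ and $k^{-2}$.
> 2. Set $n=\min\{2^i,t\}$, $\lambda=2^{-k}$, $s=\min\{\lambda,\rho\}$ and $\theta=\delta/(24t^2\sqrt d)$. Compute $p$ by (4).
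> 3. If $\|p\|>3\epsilon/4$, set $w=-2^jp/\|p\|$. Otherwise draw $w$ uniformly from $B(0,s)$.
> 4. Compute $I=\mathrm{Enclose}(x)$ and $I'=\mathrm{Enclose}(x+w)$.
> 5. If $\|p\|>3\epsilon/4$ and $\max I'<\min I$, replace $x$ by $x+w$ and $\bar y$ by the point $y$ of the second enclosure.
> 6. If $\|p\|\le3\epsilon/4$ and $|\alpha'-\alpha-\langle p,w\rangle|\le\theta\epsilon s$ for all $\alpha\in I$ and $\alpha'\in I'$, return $x$.

**Remark 1.** The only prior information is $\ell$. One takes $\ell=0$ for convex validation losses, including the logistic loss in the first experiment of [1]. Otherwise any overestimate works, at logarithmic cost. Theorem 2(c) shows that this input cannot simply be dropped.

## 4 Theoretical Analysis

### 4.1 Technical Challenges

- Trial points can be arbitrarily ill conditioned. The acceptance test must remain valid there, and its cost must not depend on their conditioning.
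- The algorithm must decide when to stop without an error bound on $p$.
- A lower bound must hide a change in $y^*(x)$ over a long interval, while keeping the route to the solution well conditioned.

### 4.2 Assumptions and Definitions

**Assumption 1.** The function $f$ is $C^1$ and $g$ is $C^2$. The maps $\nabla f$, $\nabla_x\nabla_yg$ and $\nabla_y\nabla_yg$ are locally Lipschitz, and $\inf\Phi>-\infty$. For each $x$, the function $g(x,\cdot)$ is $L(x)$-smooth and $\mu(x)$-strongly convex with $\mu(x)>0$. We write $\kappa(x)=L(x)/\mu(x)$.

**Assumption 2.** A number $\ell\ge0$ is given such that $f(x,\cdot)+\frac\ell2\|\cdot\|^2$ is convex for every $x$.

**Definition 1.** For $M\ge2$, a point $x$ is *$M$-regular* if:

- $1/M\le\mu(x)\le L(x)\le M$, and $\nabla\Phi$ is $M$-Lipschitz near $x$;
- for $y\in B(y^*(x),1)$, the norms of $\nabla_yf$ and $\nabla_x\nabla_yg$ are at most $M$, and $\nabla f$, $\nabla_x\nabla_yg$, $\nabla_y\nabla_yg$ are $M$-Lipschitz in $y$.

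**Definition 2** ([22]). A point $x$ is *$(\rho,\epsilon)$-stationary* if the convex hull of $\nabla\Phi(B(x,\rho))$ contains a vector of norm at most $\epsilon$.

If $\nabla\Phi$ is $L_\Phi$-Lipschitz on that ball, this gives $\|\nabla\Phi(x)\|\le\epsilon+L_\Phi\rho$. Our bound depends on $\rho$ only through $\log(1/\rho)$.

**Definition 3** (Locally tuned cost). Let $S=\{\Phi\le\Phi(x_0)\}$. A *step rule* is a function $r:S\to(0,\infty)$ such that, whenever $\|\nabla\Phi(x)\|>\epsilon/2$,

$$
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le\tfrac14\|\nabla\Phi(x)\|\qquad\text{for all }x'\in B(x,r(x)).
$$

Let $K(x)=\sup_{B(x,r(x))}\kappa$. A *chain* is a finite sequence $x^1,\dots,x^m\in S$ such that, for $i<m$,

$$
\|\nabla\Phi(x^i)\|>\epsilon/2,\qquad \Phi(x^{i+1})\le\Phi(x^i)-\tfrac14r(x^i)\|\nabla\Phi(x^i)\|.
$$

The *locally tuned cost* $W$ is the supremum of $\sum_i\sqrt{K(x^i)}$ over all chains.

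A method that knows $r$ and the local constants can generate a chain with $\widetilde O(\sqrt{K(x^i)})$ queries at step $i$. Thus $W$ is the guarantee that the descent analysis gives for that method.

### 4.3 Convergence and Complexity Analysis for Algorithm 2

Assumptions 1 and 2 hold throughout this subsection.

**Proposition 1.** At any $x$, Algorithm 1 returns an interval missing $\Phi(x)$ with probability at most $4\theta\sqrt{d_y}$. If $x$ is $M$-regular, $\ell\le M$ and $4M\lambda^2\le\theta^2$, every returned interval has length at most $9M^2\lambda^2/\theta^2$.

The first claim involves no regularity constant. This is what makes long trial steps safe.

**Proposition 2.** If $x$ is $M$-regular and $\lambda\le1/(4M^2)$, the estimate (4) satisfies $\|p-\nabla\Phi(x)\|\le4M^7\lambda$.

**Theorem 1.**

(a) With probability at least $1-\delta$, every move of Algorithm 2 decreases $\Phi$, and any returned point is $(\rho,\epsilon)$-stationary.

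(b) Let $r$ be any step rule, with cost $W$. Let

$$M\ge\max\{3,d,\ell,1/\epsilon,1/\rho,1/\delta,\|y_0-y^*(x_0)\|\}$$

be such that, for all $x\in S$, we have $1/M\le r(x)\le M$ and every point of $B(x,r(x))$ is $M$-regular. With probability at least $1-3\delta$, the conclusions of (a) hold and Algorithm 2 stops within

$$O\big(W\log^9(MW)\big)$$

queries. The implied constant is absolute.

The algorithm knows none of $r$, $M$ and $W$, so it competes with the best step rule. The power of the logarithm has not been optimized.

**Corollary 1.** Suppose also that the global assumptions of [1] hold: $g$ is uniformly strongly convex in $y$, and $f,\nabla f,\nabla g,\nabla_x\nabla_yg,\nabla_y\nabla_yg$ are Lipschitz. Let $\kappa=\sup_x\kappa(x)$, let $L_\Phi$ be a Lipschitz constant of $\nabla\Phi$, and let $\Delta=\Phi(x_0)-\inf\Phi$. Then the bound of Theorem 1 is $\widetilde O\big(\sqrt\kappa\,(1+L_\Phi\Delta\epsilon^{-2})\big)$.

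In the usual normalization $L_\Phi=O(\kappa^3)$, this is $\widetilde O(\kappa^{7/2}\epsilon^{-2})$.

### 4.4 Lower Bounds and Matching Upper Bounds

Fix a sufficiently large absolute constant $C_0$.

**Definition 4.** The class $\mathcal P_\epsilon$ consists of the problems with $d_x=1$ and $x_0=0$ that satisfy Assumption 1 and the following conditions.

- For all $x$, the function $f(x,\cdot)$ is convex and $\|y^*(x)\|\le C_0$.
- There is $x^*\in[0,1/\epsilon]$ with $\Phi'\le0$ to its left, $\Phi'\ge0$ to its right, and $\Phi(0)-\Phi(x^*)\le1$.
- Every point of $[0,x^*+\frac14]$ is $C_0$-regular.

All algorithms may know $\epsilon$ and $C_0$. A *locally tuned* algorithm may also ask whether any given point is $C_0$-regular. A *tuning-free* algorithm may not. An algorithm *succeeds* if it returns an $\epsilon$-stationary point.

A *noisy query* returns fresh unbiased estimates of $f$, $\nabla f$ and $\nabla g$, each with variance at most $1$. It also returns unbiased estimates of the two products, each with variance at most $\|v\|^2$.

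**Theorem 2.** There is an absolute constant $c>0$ such that the following hold for tuning-free algorithms and all sufficiently small $\epsilon$.

(a) *No random bits.* Let $d_y\ge1/\epsilon$. Every deterministic algorithm making at most $c/\epsilon$ exact queries fails on some problem in $\mathcal P_\epsilon$ whose Lipschitz constants, as listed in Corollary 1, are absolute.

(b) *Noise.* Let $d_y\ge\epsilon^{-12}$. Every randomized algorithm making at most $c/\epsilon^3$ noisy queries fails with probability at least $1/2$ on some problem in $\mathcal P_\epsilon$ with convex $\Phi$. This holds with additive Gaussian noise and exact Hessian products.

(c) *No curvature bound.* Let $d_y\ge1/\epsilon$, and remove the convexity of $f(x,\cdot)$ from Definition 4. Every randomized algorithm making at most $c/\epsilon$ exact queries fails with probability at least $1/2$ on some problem in the enlarged class.

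In (a) and (c), the hard problems can be chosen to have locally tuned cost $W=O(\log(1/\epsilon))$.

Part (a) applies to D-TFBO and S-TFBO. On the same problems, with $d_y=\lceil1/\epsilon\rceil$, C-TFBO needs only $\mathrm{polylog}(1/\epsilon)$ queries.

**Theorem 3.** For sufficiently small $\epsilon$, the following numbers of queries suffice on $\mathcal P_\epsilon$, with success probability at least $0.9$.

(a) Locally tuned: $O(\log^2(1/\epsilon))$ exact queries, deterministically, or $O(\epsilon^{-2}\log^3(1/\epsilon))$ noisy queries.

(b) Tuning-free: $O(\epsilon^{-1}\log(1/\epsilon))$ exact queries, deterministically, or $O(\epsilon^{-3}\log^2(1/\epsilon))$ noisy queries.

(c) Tuning-free and randomized: $O(\log(1/\epsilon)\log(d_y/\epsilon))$ exact queries.

**Remark 2.** The method in (b) scans the hyperparameter range with steps of constant length. Theorem 2 says that deterministic or noisy tuning-free methods cannot do substantially better. This is consistent with [1]: the gaps occur where long steps are useful and where the local constants are much better than the global ones.

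## 5 Conclusion

A tuning-free bilevel method can match locally tuned descent, given exact gradients, random bits and a lower curvature bound on the outer loss. Without any one of them, local parameter information saves a factor $\widetilde\Omega(1/\epsilon)$. These results concern query complexity, and C-TFBO has not been tested numerically. It remains open which restrictions on the noise or the inner problem would restore the locally tuned stochastic rate.

# Supplementary Material

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## A Proof Sketch

**Theorem 1.**

*Step 1.* A test can err only if a random vector falls in a thin set determined before it is drawn.

*Step 2.* At each $x$, a draw of probability $\widetilde\Omega(K(x)^{-1/2})$ produces a tuned step or stops the algorithm.

*Step 3.* These steps form a chain, so the total waiting time is $\widetilde O(W)$.

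**Theorem 2.**

*Step 1.* The true objective turns upward in one of $\Theta(1/\epsilon)$ short zones.

*Step 2.* Beyond that zone, a hidden change makes the problem look as if no turn had occurred.

*Step 3.* The algorithm must therefore inspect the zones one by one. Each inspection costs one exact query or $\Omega(\epsilon^{-2})$ noisy queries.

## B Proofs of Preliminary Results

**Lemma 1.** Let $u$ be a unit vector in $\mathbb R^d$.

(i) If a measurable subset of a ball of radius $s$ meets every line parallel to $u$ in length at most $2ts$, its relative volume is at most $t\sqrt d$.

(ii) A uniform unit vector $\xi$ satisfies $\Pr(|\langle\xi,u\rangle|\le t)\le t\sqrt d$.

*Proof.* Let $v_d$ be the volume of the unit ball. By Fubini, the relative volume in (i) is at most $2tv_{d-1}/v_d$. The inequality $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ gives $2v_{d-1}/v_d\le\sqrt{2(d+1)/\pi}\le\sqrt d$ for $d\ge2$. For $d=1$ this ratio is $1$.

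For $d\ge3$, the variable $\langle\xi,u\rangle$ has the law of one coordinate of a uniform point in the unit ball of $\mathbb R^{d-2}$, so (i) implies (ii). The cases $d\le2$ are immediate. ∎

### B.1 Proof of Proposition 1

Suppress $x$ and condition on $y$. Let $R^*=\|y^*-y\|$ and, if $R^*>0$, let $u=(y^*-y)/R^*$. Convexity gives $\langle\nabla_yg(z_\pm),y^*-z_\pm\rangle\le0$. If $R<R^*$, then

$$
R^*\langle\nabla_yg(z_\pm),u\rangle\le\langle\nabla_yg(z_\pm),z_\pm-y\rangle\le2\lambda^2\theta R^*.
$$

Since $\|\nabla_yg(z_\pm)\mp\lambda^2\xi\|\le\theta\lambda^2$, the two signs together give $|\langle\xi,u\rangle|\le3\theta$. The vector $u$ is fixed before $\xi$ is drawn. Hence this event has probability at most $3\theta\sqrt{d_y}$.

Let $\tilde f(z)=f(z)+\frac\ell2\|z-y\|^2$ and $q=\nabla\tilde f(y^*)$. The vector $q$ is also fixed before $\xi$. Outside an event of total probability $4\theta\sqrt{d_y}$, any completed run therefore has $R^*\le R$ and $|\langle q,\xi\rangle|\ge\theta\|q\|$. Convexity of $\tilde f$ then gives

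$$
\max_\pm\tilde f\big(y\pm\tfrac R\theta\xi\big)\ge\tilde f(y^*)-\|q\|R^*+\tfrac R\theta|\langle q,\xi\rangle|\ge f(y^*)
$$

and

$$
f(y^*)\ge f(y)-R\|\nabla_yf(y)\|-\tfrac\ell2R^2.
$$

So the interval contains $\Phi(x)$.

At an $M$-regular point, $\|y-y^*\|\le M\lambda^2$ and $\|z_\pm-y\|\le3M\lambda^2$. Thus $R/\theta\le3M\lambda^2/\theta^2$, and all evaluations of $f$ lie in $B(y^*,1)$. The length is at most $(2M+\ell)R/\theta\le9M^2\lambda^2/\theta^2$. ∎

### B.2 Proof of Proposition 2

Strong convexity gives $\|y-y^*\|\le M\lambda^2$ and $\|z-y\|\le M(M\lambda+2\lambda^2)\le2M^2\lambda$. Both points lie in $B(y^*,1)$. Let $H=\nabla_y\nabla_yg(x,y)$ and $J=\nabla_x\nabla_yg(x,y)$. Taylor's formula gives

$$
\|H(z-y)+\lambda\nabla_yf(x,y)\|\le2\lambda^2+2M^5\lambda^2\le3M^5\lambda^2,
$$

$$
\|\nabla_xg(x,z)-\nabla_xg(x,y)-J(z-y)\|\le2M^5\lambda^2.
$$

Hence $\|p-G(x,y)\|\le(3M^7+2M^5)\lambda$. By (2), the map $G(x,\cdot)$ is Lipschitz on the ball with constant $M+2M^3+M^5\le2M^5$. Adding the resulting error $2M^6\lambda^2$ proves the claim. ∎

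## C Proof of Theorem 1

### C.1 Correctness

Call an iteration *erroneous* if an enclosure misses its value, or if it returns a point that is not $(\rho,\epsilon)$-stationary.

Suppose $x$ is not $(\rho,\epsilon)$-stationary and $\|p\|\le3\epsilon/4$. By separation, some unit vector $u$ satisfies $\langle\nabla\Phi,u\rangle>\epsilon$ throughout $B(x,\rho)$. The function

$$w\mapsto\Phi(x+w)-\Phi(x)-\langle p,w\rangle$$

then increases at rate at least $\epsilon/4$ along $u$ in $B(0,s)$. The set where its absolute value is at most $\theta\epsilon s$ meets each line parallel to $u$ in length at most $8\theta s$. By Lemma 1, $w$ falls in this set with probability at most $4\theta\sqrt d$. With correct enclosures, stopping requires this event.

Together with Proposition 1, this shows that iteration $t$ is erroneous with probability at most $12\theta\sqrt d=\delta/(2t^2)$. These probabilities sum to less than $\delta$. Correct enclosures allow only decreasing moves, which proves (a).

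### C.2 Descent in the Objective Function

Call the run *alive* at $t$ if it reaches iteration $t$ with no earlier error. Its current point $x$ then lies in $S$, and $\|\bar y-y^*(x)\|\le M$. The latter holds initially by assumption, and later because $\bar y$ has residual at most $1$.

The map $y^*$ is $M^2$-Lipschitz on $B(x,r(x))$. Thus every call to Solve in that ball with $\|q\|\le1$ starts with residual at most $3M^4$.

Fix a horizon $T$ and let $\Lambda=\log(MT)$. For $t\le T$, call the draw *good* if:

- $k$ is the least integer with $\lambda\le\theta^3/(100M^8)$;
- $r(x)/2<2^j\le r(x)$;
- $i$ is the least integer with $2^i\ge C\sqrt{K(x)}\,\Lambda$.

All three exponents are $O(\Lambda)$ in absolute value. The good draw therefore has probability at least

$$
\frac{\nu}{\sqrt{K(x)}},\qquad \nu:=c\Lambda^{-7}.\tag{5}
$$

Consider a good draw with $t\ge2^i$ in an iteration that is not erroneous. By (3), all calls to Solve succeed. By Proposition 2, $\|p-\nabla\Phi(x)\|\le\theta\epsilon/25$. By Proposition 1, the two interval lengths sum to at most $18M^2\lambda^2/\theta^2$.

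*Case 1: $\|p\|\le3\epsilon/4$.* Here $s=\lambda\le r(x)$. The quantity tested in step 6 is at most

$$
\frac{\theta\epsilon s}{25}+\frac{Ms^2}2+\frac{18M^2s^2}{\theta^2}\le\theta\epsilon s.
$$

So the algorithm stops.

*Case 2: $\|p\|>3\epsilon/4$.* Then $\|\nabla\Phi(x)\|>\epsilon/2$ and $\langle\nabla\Phi(x),p/\|p\|\rangle\ge\frac34\|\nabla\Phi(x)\|$. The step rule gives

$$
\Phi(x+w)\le\Phi(x)-\tfrac12\,2^j\|\nabla\Phi(x)\|\le\Phi(x)-\tfrac14r(x)\|\nabla\Phi(x)\|.
$$

This decrease is at least $\epsilon/(8M)$, which exceeds the sum of the interval lengths. So the move is accepted.

### C.3 Complexity Analysis

Set $B=\lceil2W/\nu\rceil$. A single point is a chain, so $\sqrt{K(x)}\le W$. With $c$ small in (5), every good draw therefore has $2^i\le B$.

For $B<t\le T$, let $Z_t=\sqrt{K(x)}$ if the run is alive at $t$ and the draw is good, and let $Z_t=0$ otherwise. By C.2 and monotonicity, the current points at times with $Z_t>0$ form a chain. Hence $\sum_tZ_t\le W$ on every run. By (5), the conditional mean of $Z_t$ is at least $\nu$ whenever the run is alive.

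Take a block of $B$ consecutive iterations in $(B,T]$ and condition on the history before it. The probability of being alive at its last iteration is at most $W/(\nu B)\le1/2$. Therefore

$$\Pr(\text{alive at }T)\le2^{1-\lfloor T/B\rfloor}.$$

Choose $T=\lceil CW\log^8(MW)\rceil$ with $C$ large. Since $M\ge1/\delta$, this probability is at most $\delta$.

Iteration $t$ uses $O(n_t)$ queries, where $n_t$ is its budget. The variables $n_1,\dots,n_T$ are independent, at most $T$, and have bounded means. From $e^z\le1+2z$ on $[0,1]$, we obtain $\mathbb E\exp(\sum_tn_t/T)\le e^C$. Thus $\sum_tn_t\le T(C+\log(1/\delta))$ with probability at least $1-\delta$. A union bound with C.1 proves (b). ∎

*Proof of Corollary 1.* Take $r=\epsilon/(8L_\Phi)$. Each link of a chain decreases $\Phi$ by at least $\epsilon^2/(64L_\Phi)$, so $W\le\sqrt\kappa\,(1+64L_\Phi\Delta\epsilon^{-2})$. Every point is $M$-regular for an $M$ polynomial in the global constants. ∎

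## D Proof of Theorem 2

### D.1 The Hyper-Objective

Let $\chi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'(z)=140z^3(1-z)^3$ in between. It is $C^3$ and satisfies $\chi(z)+\chi(1-z)=1$.

Set $N=\lfloor1/(12\epsilon)\rfloor$ and $X=3N$. For $a\in\{0,3,\dots,X-3\}$, define the *zone* $Z_a=(a,a+3)$ and the functions $\chi_k(x)=\chi(x-a-k)$. For $\gamma\in\{0,1\}$, let

$$
F(x)=-2\epsilon x+4\epsilon\int_{-\infty}^x\chi(t-X)\,dt,
$$

$$
D(x)=4\epsilon\int_{-\infty}^x\big(\chi(t-a)-\chi(t-X)\big)\,dt+\gamma\chi_0(x).
$$

Note that $0\le D\le2$. Outside the zone, each hard problem will appear to have objective $F$. Its true objective will be $F+D$ up to a constant, so

$$
\Phi'=-2\epsilon+4\epsilon\chi_0+\gamma\chi_0'.\tag{6}
$$

Thus $\Phi$ is unimodal with minimizer $x^*\in(a,a+\frac12]$, and it is convex if $\gamma=0$. Also $\Phi(0)-\Phi(x^*)\le1$ and $|\Phi''|\le C$. Since $|\Phi'|=2\epsilon$ outside $(a,a+1)$, **a successful output must lie in $Z_a$**.

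For $\eta\in(0,1)$, put $E=D+\eta^2$ and

$$
m=1-\chi_1+\chi_1\frac{\eta}{\sqrt E},\qquad \beta=\eta(1-\chi_0+\chi_2),\qquad s=\frac\beta m,\qquad V=E-s^2.
$$

Here $m$ will be the curvature in a hidden direction, and $s$ the inner solution in that direction.

**Lemma 2.** We have $\eta/2\le m\le1$, $0\le\beta\le\eta$ and $0\le s\le2$. For $x\le a+1$, we have $m=1$. Outside $Z_a$, we have $\beta=\eta$ and $V=0$. The functions $m,\beta,V$ and their first three derivatives are bounded by absolute constants. If $\gamma=0$ and $\eta^2\le\epsilon$, then $|V|,|V'|\le C\epsilon$.

*Proof.* Checking the ranges $x\le a+1$, $a+1\le x\le a+2$ and $x\ge a+2$ gives

$$
s=\eta(1-\chi_0)+\chi_2\sqrt E,\qquad V=(1-\chi_2^2)E-\eta^2(1-\chi_0)^2.
$$

Together with $\eta\le\sqrt E\le2$, these formulas give the stated ranges and supports, and the bounds on $\beta$ and $V$. For the last claim, note that $E,|E'|\le C\epsilon$ on the zone.

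On $x\ge a+1$, we have $E\ge2\epsilon$ and $|E^{(k)}|\le C\epsilon$ for $k=1,2,3$. The corresponding derivatives of $\eta/\sqrt E$ are therefore $O(\eta/\sqrt E)=O(1)$. This bounds the derivatives of $m$. ∎

**Lemma 3.** Let $\gamma=1$, and suppose every $x<a+1$ is $C_0$-regular. At accuracy $\epsilon$ or $\epsilon/2$, there is a step rule with $W=O(\log(1/\epsilon))$ and $c\epsilon^{1/3}\le r\le1/\epsilon$, whose balls contain only $C_0$-regular points.

*Proof.* We have $\Phi(a+\frac12)-\Phi(0)\ge\frac12-2\epsilon(a+\frac12)>0$, so $S\subset[0,a+\frac12]$. Write

$$z=x-a,\qquad \zeta=\max\{|z|,\epsilon^{1/3}\},\qquad \Gamma=\max\{\epsilon,z_+^3\}.$$

Take $r(x)=c\zeta$. For small $c$, all the balls lie to the left of $a+1$.

Let $x\in S$ satisfy $|\Phi'(x)|>\epsilon/4$. Since $\chi'(z)\ge17z^3$ on $[0,\frac12]$, equation (6) gives $|\Phi'(x)|\ge\Gamma/4$ and $x^*-a\le\epsilon^{1/3}$.

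If $z\le-\epsilon^{1/3}$, then $\Phi'$ is constant on the ball. Otherwise $\zeta^3=\Gamma$ and $|\Phi''|\le C\zeta^2$ on the ball. In both cases the step-rule inequality holds for small $c$.

A link starting at $x$ decreases $\Phi$ by at least $c\zeta\Gamma\ge c\epsilon^{4/3}$, while $\Phi(x)-\Phi(x^*)\le C\zeta\Gamma$. Each link thus removes a constant fraction of the gap, and no link starts at a gap below $c\epsilon^{4/3}$. Chains have length $O(\log(1/\epsilon))$, and $K\le C_0^2$. ∎

Below, $\psi$ is a fixed smooth, even, convex function with $\psi(t)=t^2$ on $[-2,2]$ and with bounded first and second derivatives. We write $d=d_y$.

### D.2 Proof of Part (a)

**The instance.** Let $A$ be the $d\times d$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $-\frac14$. Its spectrum lies in $[\frac12,\frac32]$. Set

$$Q(y)=\tfrac12y^\top Ay-y_1,\qquad \eta=(A^{-1})_{d1},\qquad \varsigma=1/(A^{-1})_{dd}.$$

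The Neumann series of $A^{-1}$ shows that $0<\eta<1$. The Schur complement formula gives

$$
\min_{y:\,y_d=t}Q(y)=\text{const}+\tfrac\varsigma2(t-\eta)^2,\qquad \varsigma e_de_d^\top\preceq A.\tag{7}
$$

Fix a smooth convex $h$ that vanishes on $[-2,2]$, such that $h(t)-t^2/2$ and its first three derivatives are bounded. For example, mollify the function equal to $6(|t|-3)_+$ for $|t|\le6$ and to $t^2/2$ elsewhere. Fix also a smooth bounded $b$ with bounded derivatives, with $|b''|\le\frac14$ and $b(t)=t$ on $[-2,2]$. Define

$$
P(x,t)=(1-m(x))\big(h(t)-t^2/2\big)+(\eta-\beta(x))\,b(t),
$$

$$
g(x,y)=Q(y)+\varsigma P(x,y_d),\qquad f(x,y)=F(x)+V(x)+\psi(y_d).
$$

By Lemma 2, all the required Lipschitz constants are absolute. Moreover $1+P_{tt}\ge m-\eta/4\ge m/2$. By (7),

$$\nabla_y\nabla_yg\succeq(m/2)A\succeq(m/4)I.$$

After minimizing over $y_1,\dots,y_{d-1}$, the derivative of $g$ in $t=y_d$ is $\varsigma(mt-\beta)$ on $[-2,2]$. Hence $y^*_d=s$ and $\Phi=F+E$. Also $y^*=A^{-1}e_1+\varsigma(s-\eta)A^{-1}e_d$ has bounded norm. Every $x<a+1$ is $C_0$-regular. So the problem and all its rotations in $y$ belong to $\mathcal P_\epsilon$.

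**Indistinguishability.** If $x\notin Z_a$ and $y_d=v_d=0$, the answer to the query $(x,y,v)$ is exactly the answer for the pair $(F(x),Q(y))$.

Run the algorithm for $n\le N-2$ queries against $(F(x),Q(U^\top y))$, choosing the orthonormal columns $u_1,u_2,\dots$ of $U$ as it runs. Each query submits two vectors, $y$ and $v$. Before the $k$-th vector, the columns $u_1,\dots,u_{2k-1}$ are fixed. Choose $u_{2k}$ so that the vector lies in the span of $u_1,\dots,u_{2k}$, and then choose any admissible $u_{2k+1}$. Since $A$ is tridiagonal, these columns determine the answer.

Complete $U$ at the end. As $d>4n+1$, every submitted vector is orthogonal to $u_d$. Some zone $Z_a$ contains neither a query nor the output. On the rotated instance with this $a$, the algorithm has the same transcript and fails.

Taking $\gamma=1$ and applying Lemma 3 gives the claim about $W$. Theorem 1 then applies with accuracy $\epsilon/2$, $\rho=c\epsilon$, constant $\delta$ and $M=O(d)$. This gives the stated bound for C-TFBO. ∎

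### D.3 Proof of Part (b)

**The instance.** Let $n=\lfloor c/\epsilon^3\rfloor$, and set

$$\gamma=0,\qquad \zeta=n^{-3/2}/100,\qquad \tau=\zeta^2/100,\qquad \eta=\tau^3.$$

Choose independently a uniform zone, a uniform $\omega\in[0,1]$, and a uniform unit vector $u\perp e_1$.

Let $\varphi$ be smooth and nondecreasing, equal to $4$ on $[2,4]$ and to the identity outside $[1,4+\tau]$. Let $B$ be a smooth nonnegative function equal to $1$ on $[1,4+\tau]$, supported in $[\frac12,4+2\tau]$, with $|B^{(k)}|\le C\tau^{-k}$ for $k\le2$. Put

$$
q(x,t)=m(x)t+(1-m(x))\varphi(t)+\beta(x)B(t).
$$

With $y^\circ=\omega e_1+4u$ and $\sigma=\|y-y^\circ\|$, define

$$
g(x,y)=\tfrac12\|y-\omega e_1\|^2-\int_\sigma^\infty\big(q(x,t)-t\big)\,dt,
$$

$$
f(x,y)=F(x)+V(x)+\psi\big(\|(y_2,\dots,y_d)\|\big).
$$

The integral vanishes for $\sigma\ge4+2\tau$ and is constant in $y$ for $\sigma\le\frac12$. We have

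$$\nabla_yg=4u+q(x,\sigma)\,(y-y^\circ)/\sigma.$$

The Hessian has eigenvalues $q_t(x,\sigma)$ and $q(x,\sigma)/\sigma$. Both are bounded above, and both are at least $\min\{m,\frac12\}$. Thus $g(x,\cdot)$ is smooth and strongly convex.

Since $q(x,4-s)=4$, the minimizer is $y^*=\omega e_1+su$. Hence $\Phi=F+E$. For $x<a+1$ we have $m=1$, and the first three $y$-derivatives of the integral are $O(\eta/\tau^2)$. These points are $C_0$-regular, so the problem belongs to $\mathcal P_\epsilon$.

The oracle adds independent standard Gaussian variables to $f$, $\partial_xf$ and $\partial g/\partial y_1$. All its other answers are exact.

**The inner modification is not observed.** Define a *hybrid* oracle by deleting the integral from $g$. With the same noise, the true and hybrid runs agree until a query has $\sigma\le4+2\tau$.

The hybrid run is independent of $u$. It depends on $\omega$ only through $n$ independent $N(\omega,1)$ observations. Let $p_\omega$ be their joint density. For any one query,

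$$
\Pr(|y_1-\omega|\le\zeta)\le2\zeta\int\sup_{\omega\in[0,1]}p_\omega(o)\,do=2\zeta\big(1+\sqrt{n/(2\pi)}\big)\le4\zeta\sqrt n.
$$

Write $e=y-\omega e_1$. Chebyshev's inequality gives

$$
\Pr\big(\langle u,e\rangle>\zeta\|e\|/16\big)\le\frac{256}{\zeta^2(d-1)}.
$$

If neither event occurs, then

$$\sigma^2=16+\|e\|^2-8\langle u,e\rangle\ge16+\zeta^2/2>(4+2\tau)^2.$$

Summing over the $n$ queries, the two runs differ with probability at most $0.04+Cn^4/d$. This is at most $0.05$ when the constant in the definition of $n$ is small.

**The zone is not identified.** Let $\mathbb P_a$ be the law of the hybrid run with zone $Z_a$. Let $\mathbb P_\varnothing$ be its law when $V$ is also deleted, and let $n_a$ count the queries in $Z_a$. The chain rule for relative entropy and Lemma 2 give

$$
\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)=\tfrac12\,\mathbb E_\varnothing\sum_{t\le n}\big(V(x_t)^2+V'(x_t)^2\big)\le C\epsilon^2\,\mathbb E_\varnothing n_a.
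$$

The zones are disjoint, so $\sum_an_a\le n$. By the inequalities of Pinsker and Jensen, the average success probability on the true instances is at most

$$
\frac1N+\sqrt{\frac{C\epsilon^2n}{N}}+0.05.
$$

This is below $\frac12$ for small $c$. Some fixed $(a,\omega,u)$ is therefore a hard instance. ∎

### D.4 Proof of Part (c)

Take $\gamma=1$ and $n\le N/4$. Draw $H$ uniformly from the symmetric matrices with spectrum in $[\frac12,\frac32]$. Let $g=\frac12y^\top Hy-y_1$ and $y^*=H^{-1}e_1$. Run the algorithm on $(F(x),g)$.

Almost surely, no query has $y=y^*$. To see this, fix the algorithm's random bits and orthonormalize the submitted vectors into $w_1,w_2,\dots$, of which there are at most $2n$. First suppose $H$ is a Gaussian orthogonal ensemble matrix. Given the earlier products, $Hw_k$ is a nondegenerate Gaussian on an affine space of dimension $d-k+1>k$. So $e_1,Hw_1,Hw_2,\dots$ are almost surely linearly independent, and $Hy\ne e_1$ for every query. Absolute continuity transfers this conclusion to our law of $H$.

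Consequently there is $\tau>0$ such that, with probability at least $0.99$, all queries satisfy $\|y-y^*\|>\tau$. Choose a uniform zone and set

$$
f(x,y)=F(x)+(1-\chi_2(x))D(x)+\chi_2(x)D(x)\Big(1-\chi\big(\|y-y^*\|^2/\tau^2\big)\Big).
$$

Then $\Phi=F+D$, and every $x<a+1$ is $C_0$-regular. The oracle agrees with that of $(F,g)$ whenever $x\notin Z_a$ and $\|y-y^*\|>\tau$. The average success probability is thus at most $0.01+(n+1)/N<\frac12$. Lemma 3 gives the bound on $W$. ∎

## E Proof of Theorem 3

**Estimating the derivative.** At a $C_0$-regular point, run gradient descent from zero with stepsize $1/C_0$, first on $g(x,\cdot)$ and then on the quadratic associated with $\nabla_y\nabla_yg\,v=\nabla_yf$. Both iterations contract by the factor $1-C_0^{-2}$.

Suppose each answer has error at most $c\epsilon$, multiplied by $\|v\|$ for products. For small $c$, the iterates stay bounded and reach distance $O(c\epsilon)$ from their targets in $O(\log(1/\epsilon))$ steps. Formula (2) then gives an estimate $p$ with $|p-\Phi'(x)|\le\epsilon/4$.

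This takes $O(\log(1/\epsilon))$ exact queries. With noise, the geometric median of means estimates a vector of variance at most $1$ to accuracy $\tau$, with failure probability $\delta$, from $O(\tau^{-2}\log(1/\delta))$ samples [23]. One estimate $p$ therefore costs $O(\epsilon^{-2}\log^2(1/\epsilon))$ noisy queries and fails with probability at most $\epsilon^2$.

If $|p|\le3\epsilon/4$, return $x$, which is $\epsilon$-stationary. Otherwise the sign of $p$ tells on which side $x^*$ lies.

**Part (a).** Bisect $[0,1/\epsilon]$. An irregular midpoint lies to the right of $x^*$. At a regular midpoint, use the estimate. Once the bracket is shorter than $\epsilon/(2C_0)$, its midpoint is regular and has $|\Phi'|\le\epsilon/2$, so it is returned. This uses $O(\log(1/\epsilon))$ estimates.

**Part (b).** Estimate the derivative at $0,\frac14,\frac12,\dots$ until a point is returned or the sign is positive. Every visited point is at most $x^*+\frac14$ and hence regular. If the sign becomes positive, bisect the last cell, all of whose points are regular. This uses $O(1/\epsilon)$ estimates.

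**Part (c).** Set $h=\epsilon/(8C_0)$. Use Algorithm 1 with

$$\ell=0,\qquad \bar y=0,\qquad \theta=\frac{c}{\sqrt{d_y}\log(1/\epsilon)},\qquad \lambda=c\theta\epsilon,\qquad n=\lceil C\log(d_y/\epsilon)\rceil.$$

By Proposition 1 and (3), it returns an interval of length at most $\epsilon h/8$ at every regular point. With probability at least $0.9$, none of the $O(\log(1/\epsilon))$ calls below returns a wrong interval.

Maintain a bracket $[x_-,x_+]$, initially $[0,1/\epsilon]$. The invariant is that $x_-\le x^*$, and that either $x_+\ge x^*$ or $|\Phi'(x_+)|\le\epsilon/2$. At the midpoint $x$, enclose $\Phi(x)$ and $\Phi(x+h)$.

- If the intervals prove $\Phi(x+h)<\Phi(x)$, then $x<x^*$. Set $x_-=x$.
- Otherwise, including when a call fails, set $x_+=x$. If $x<x^*$, both points are regular, so $\Phi(x+h)-\Phi(x)\ge-\epsilon h/4$. Hence $-\epsilon/2\le\Phi'(x)\le0$, and the invariant is preserved.

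Return $x_-$ once $x_+-x_-\le h$. It lies within $h$ of $\min\{x_+,x^*\}$, where $|\Phi'|\le\epsilon/2$. Since $\Phi'$ is $C_0$-Lipschitz on $[0,x^*]$, the output is $\epsilon$-stationary. ∎
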